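\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Ten}{Ten}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the approximation bound for\\
geometry-aware training in Tucker format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network layer can be trained in Tucker format without forming its full
weight tensor. Zangrando, Schotth\"ofer, Ceruti, Kusch and Tudisco showed that
their rank-adaptive method follows the unfactorized gradient flow up to an
error $c_1\varepsilon+c_2\lambda+c_3\tau/\lambda$, however small the singular
values of the weights are. Here $\varepsilon$ bounds the normal component of
the gradient, $\lambda$ is the learning rate and $\tau$ is the truncation
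tolerance. The established proof rests on the error analysis of a different
integrator. We give a self-contained proof from a first-order Taylor estimate
and the commutation of two projections. It yields explicit constants and also
covers the efficient and fixed-rank variants of the method.
\end{abstract}

\section{Introduction}

Storing a weight tensor as a small core and a few thin matrices saves memory
and arithmetic during training. The difficulty is that tensors of a given
Tucker rank form a manifold whose curvature blows up as singular values
approach zero. The method TDLRT of Zangrando et al.~\cite{Z} is designed to be
insensitive to this curvature. Its main guarantee is the approximation theorem
\cite[Theorem 3.3]{Z}, which bounds the distance between the factorized and
the fully trained layer independently of all singular values.

The established proof of this bound is long for two reasons:
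\begin{enumerate}
\item The accuracy of the updated bases is imported from the matrix case.
There it is deduced from the error theorem for the projector-splitting
integrator, which in turn needs an exactness theorem and a perturbation
analysis.
\item The core update needs a separate argument, with an auxiliary
differential equation, a defect estimate and Gronwall's inequality.
\end{enumerate}
Both can be avoided. The updated basis represents the two endpoints of the
flow that produced it. It therefore represents their difference quotient, and
hence the initial velocity up to $O(\lambda)$. It follows that a training step
is a perturbed step of ordinary gradient descent. This paper contributes:
\begin{itemize}
\item an \textbf{elementary proof} of the approximation theorem, given in full
in Appendix~\ref{app:main}, which uses no earlier error bound;
\item \textbf{explicit constants}, with $c_1$ independent of the order of the
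tensor and with the normal component controlled only at the iterates;
\item the bounds for the \textbf{efficient} and \textbf{fixed-rank} variants,
from the same two lemmas.
\end{itemize}

\subsection{Related work}

Error bounds that are robust to small singular values begin with Kieri, Lubich
and Walach \cite{KLW}, who build on the exactness property of projector
splitting \cite{LO}. Ceruti and Lubich \cite[Lemmas 2--4, Theorem 7]{CL}
transfer that bound to the fixed-rank basis-update and Galerkin (BUG)
integrator for matrices and Tucker tensors. The rank-adaptive integrator
underlying TDLRT is due to Ceruti, Kusch and Lubich \cite{CKL}, who state its
bound and refer to \cite{CL} for the argument. The proof in \cite{Z} has the
same structure and takes its one-mode estimate from \cite{S}. The analyses of
the midpoint and parallel integrators in \cite{CEKL,CKLS} use the BUG bound as
an input.

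The closest arguments concern bases that are augmented explicitly with a
value of the vector field. For matrices, such bases contain its tangential
component; see \cite[proof of Theorem 1]{CEKL} and Nobile and Riffaud
\cite[Proposition 3]{NR}, who use this to analyze explicit Runge--Kutta BUG
methods directly. Kusch and Sulz \cite[Lemmas 3.4--3.6]{KS} give a Tucker
version, with one normal-component error per mode, and use Euler expansions of
the basis flows in their analysis of second-order methods. Our proof follows
this line, and Corollary~\ref{cor:eff} is, apart from its constants, a quick
consequence of those ideas. The bases in \cite[Theorem 3.3]{Z}, however, come
from exactly integrated flows and need not contain the initial velocity. Our
addition is that the identity \eqref{eq:key} handles these bases, and that a
change of base point handles bases with no augmentation at all. Zhang and Hu
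\cite{ZH} and Zhang \cite{Zh} treat unaugmented matrix methods by constructing
a comparison matrix. Their substeps share one prescribed increment, which
gives a different method \cite[Remark 2.1]{Zh}.

The individual tools are known, and we reprove them. Lemma~\ref{lem:taylor} is
the local error estimate of Euler's method. Lemma~\ref{lem:tangent} expresses
the fact that Tucker tangent vectors unfold to matrix tangent vectors
\cite{LVW,CL}. Inequality \eqref{eq:modes} underlies the error bound for the
higher-order SVD (HOSVD) \cite{DDV}. Treating a low-rank step as a perturbed
explicit step also appears in \cite{KV}.

\section{Training in Tucker format}\label{sec:method}

All norms are Frobenius norms on $\mathbb R^{n_1\times\dots\times n_d}$. We
write $\Mat_i$ for the unfolding along mode $i$ and $\Ten_i$ for its inverse,
so that $\Mat_i(X\times_iB)=B\Mat_i(X)$. Let $\mathcal M_\rho$ be the manifold
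of tensors whose unfoldings have ranks $\rho=(r_1,\dots,r_d)$. Each
$Y\in\mathcal M_\rho$ has the form $Y=C\times_{j=1}^dU_j$, where
$U_j\in\mathbb R^{n_j\times r_j}$ has orthonormal columns. The QR
decomposition $\Mat_i(C)^\top=Q_iS_i^\top$ gives
\[
\Mat_i(Y)=U_iS_iV_i^\top,\qquad V_i=\Big(\bigotimes_{j\ne i}U_j\Big)Q_i,
\]
where $S_i$ is invertible and $V_i$ has orthonormal columns.

The tangent space $T_Y=T_Y\mathcal M_\rho$ is spanned by the variations of the
core and of the individual factors \cite{KL}. That is,
$T_Y=E_0+E_1+\dots+E_d$ with
\begin{align*}
E_0&=\{D\times_{j=1}^dU_j: D\in\mathbb R^{r_1\times\dots\times r_d}\},\\
E_i&=\{C\times_iB\times_{j\ne i}U_j: B\in\mathbb R^{n_i\times r_i}\}
    =\{\Ten_i(KV_i^\top):K\in\mathbb R^{n_i\times r_i}\}.
\end{align*}
Restricting $B$ to be tangent to the Stiefel manifold, as in \cite{Z}, gives
the same sum, because the part $U_iU_i^\top B$ contributes an element of $E_0$.

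\subsection{The rank-adaptive step}

Let $\mathcal L$ be the loss and $F=-\nabla\mathcal L$. The full model solves
$\dot W=F(W)$. With exact integration, \cite[Algorithm 2]{Z} maps $Y=Y_m$ to
$Y_{m+1}$ as follows.
\begin{enumerate}
\item For each mode $i$, solve
$\dot K_i=-\nabla_{K_i}\mathcal L(\Ten_i(K_iV_i^\top))$ on $[0,\lambda]$ with
$K_i(0)=U_iS_i$. Write $Z_i=\Ten_i(K_iV_i^\top)$.
\item Choose $\widehat U_i$ with orthonormal columns whose range contains that
of $[U_i,K_i(\lambda)]$.
\item Solve $\dot{\widehat C}=-\nabla_{\widehat C}
\mathcal L(\widehat C\times_{j=1}^d\widehat U_j)$ on $[0,\lambda]$ with
$\widehat C(0)=C\times_{j=1}^d\widehat U_j^\top U_j$. Write
$\widehat Z=\widehat C\times_{j=1}^d\widehat U_j$.
\item Round $\widehat Z(\lambda)$ to $Y_{m+1}$ by truncated HOSVD or best
Tucker approximation, neither of which increases the norm. The error is at
most $\tau$ (absolute tolerance) or $\tau\|\widehat Z(\lambda)\|$ (relative
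tolerance).
\end{enumerate}
We treat both tolerances, since \cite{Z} uses the relative one in its
algorithms and the absolute one in its analysis.

\subsection{The substeps as projected flows}

Define orthogonal projections on the space of tensors by
\[
P_iX=\Ten_i\big(\Mat_i(X)V_iV_i^\top\big),\qquad
\Pi_iX=X\times_i(I-\widehat U_i\widehat U_i^\top),\qquad
\widehat P=\prod_{i=1}^d(I-\Pi_i).
\]
Thus $P_i$ projects onto $E_i$, and $\Pi_iX$ is the part of $X$ that the new
$i$-th basis misses. The $\Pi_i$ commute, so they have a common orthonormal
eigenbasis. Since $1-\prod_i(1-p_i)\le\sum_ip_i$ for $p_i\in\{0,1\}$,
\begin{equation}\label{eq:modes}
\|X-\widehat PX\|^2\le\sum_{i=1}^d\|\Pi_iX\|^2 .
\end{equation}
Steps 1 and 3 both have the form $\dot x=J^\top F(Jx)$ for a linear isometry
$J$. Multiplying by $J$ gives
\begin{equation}\label{eq:flows}
\dot Z_i=P_iF(Z_i),\quad Z_i(0)=Y;\qquad\quad
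\dot{\widehat Z}=\widehat PF(\widehat Z),\quad \widehat Z(0)=\widehat PY .
\end{equation}

\section{Approximation analysis}

Fix $t=k\lambda$ and a solution $W$ of $\dot W=F(W)$ on $[0,t]$. For
$0<R\le\infty$, let $\mathcal N$ be the set of tensors at distance less than
$R$ from this trajectory. We assume:
\begin{itemize}
\item[(A1)] On $\mathcal N$, the field $F$ is bounded by $L_1$ and Lipschitz
with constant $L_2$.
\item[(A2)] $\dist(F(Y),T_Y)\le\varepsilon$ for each of the iterates
$Y=Y_0,\dots,Y_{k-1}$ that lies in $\mathcal N$.
\end{itemize}
The tangent space is taken at the current rank, as in \cite[Theorem 2]{CKL}.
These are the hypotheses of \cite{Z}, except that (A2) is imposed there on a
whole neighborhood. Put
\[
\delta=\|W(0)-Y_0\|,\qquad \varphi(t)=\int_0^te^{L_2s}\,ds,\qquad
M=\begin{cases}1&\text{(absolute tolerance)},\\
\|Y_0\|+L_1t&\text{(relative tolerance)}.\end{cases}
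\]

\begin{theorem}[Approximation]\label{thm:main}
Under (A1) and (A2),
\begin{equation}\label{eq:main}
\|W(t)-Y_k\|\le\mathcal E:=e^{L_2t}\delta+\varphi(t)\,b,\qquad
b=\varepsilon+\Big(1+\frac{\sqrt d}{2}\Big)L_1L_2\lambda+M\frac{\tau}{\lambda},
\end{equation}
provided that $\mathcal E+L_1\lambda<R$. For $R=\infty$ this condition is
vacuous.
\end{theorem}

The case $\delta=0$ is \cite[Theorem 3.3]{Z}. For a convolutional kernel
($d=4$) and the absolute tolerance, its constants are
\[
c_1=c_3=\varphi(t),\qquad c_2=2L_1L_2\,\varphi(t).
\]
The statement in \cite{Z} names only $L_1$ and $L_2$ and leaves the time
horizon and the order implicit. Both enter its proof, and both are listed in
\cite[Theorem 7]{CL}. Appendix~\ref{app:examples} shows that the bound is
false without a dependence on $t$ and, for the relative tolerance, on the size
of the weights.

The condition on $R$ only keeps the computation in the region where the
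hypotheses hold. It can be dropped if (A1) is global and only (A2) is local,
as in \cite{CL,CKL}. Indeed, each step then moves the iterate by at most
$L_1\lambda+M\tau$. So if $\mathcal E+L_1\lambda\ge R$, we still have
\[
\|W(t)-Y_k\|\le\delta+kM\tau+2L_1t
\le\mathcal E+\frac{2L_1t}{R}(\mathcal E+L_1\lambda),
\]
which is a bound of the same form with constants that also involve $R$.

The efficient variant \cite[Algorithm 1]{Z} skips step 1 and uses
$[U_i,\nabla_{U_i}\mathcal L]$ in step 2. Here the order of the tensor
disappears from the estimate.

\begin{corollary}[Efficient variant]\label{cor:eff}
For the efficient variant, Theorem~\ref{thm:main} holds with
$b=\varepsilon+L_1L_2\lambda+M\tau/\lambda$.
\end{corollary}

Finally, adaptivity can be switched off in \cite[Algorithm 2]{Z}. Then
$\widehat U_i\in\mathbb R^{n_i\times r_i}$ is the orthonormal factor in a thin
QR decomposition of $K_i(\lambda)$, and $Y_{m+1}=\widehat Z(\lambda)$.

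\begin{theorem}[Fixed rank]\label{thm:fixed}
Let $Y_0\in\mathcal M_\rho$. Assume (A1), and assume
$\dist(F(Y),T_Y)\le\varepsilon$ for all $Y\in\mathcal M_\rho\cap\mathcal N$.
Then the fixed-rank iterates satisfy $\|W(t)-Y_k\|\le\mathcal E$, with $b$ in
\eqref{eq:main} replaced by
\[
b=\sqrt d\,\varepsilon+\Big(1+\frac{5\sqrt d}{2}\Big)L_1L_2\lambda,
\]
provided that $\mathcal E+(1+\sqrt d)L_1\lambda<R$.
\end{theorem}

\section{Discussion and limitations}

The proof of Theorem~\ref{thm:main} uses one tangent space per step and never
compares two of them, which explains why curvature does not enter. One Taylor
estimate serves for the basis flows, the core flow and the full flow. The only
stability argument is the scalar recursion of Euler's method.

Like the original approximation theorem, our results concern full gradients
and finite time intervals, and they assume that the normal component is small.
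The descent and stochastic convergence theorems of \cite{Z} are separate
statements, which we neither use nor reprove. We do not determine whether the
factor $\sqrt d$ in \eqref{eq:main} is necessary.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\eta=\frac12L_1L_2\lambda^2$.

\begin{lemma}\label{lem:taylor}
If $P$ is an orthogonal projection and $Z:[0,\lambda]\to\mathcal N$ solves
$\dot Z=PF(Z)$, then
\[
\|Z(\lambda)-Z(0)-\lambda PF(Z(0))\|\le\eta .
\]
\end{lemma}
\begin{proof}
By (A1), $\|\dot Z(s)-\dot Z(0)\|\le L_2\|Z(s)-Z(0)\|\le L_1L_2s$. Integrate
over $[0,\lambda]$.
\end{proof}

\begin{lemma}\label{lem:tangent}
If the range of $\widehat U_i$ contains that of $U_i$, then $\Pi_i(I-P_i)$
vanishes on $T_Y$.
\end{lemma}
\begin{proof}
On the $i$-th unfolding, $\Pi_i$ acts from the left and $P_i$ from the right,
so they commute. The factor $I-P_i$ annihilates $E_i$. The factor $\Pi_i$
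annihilates every other $E_j$, including $E_0$, because its elements have
$U_i$ in mode $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_m=W(m\lambda)$ and $e_m=\|W_m-Y_m\|$. We show by induction on $m\le k$
that
\begin{equation}\label{eq:induction}
e_m\le e^{L_2m\lambda}\delta+\varphi(m\lambda)\,b .
\end{equation}
This is clear for $m=0$. Suppose it holds up to some $m<k$, and write $Y=Y_m$.
Step 2 ensures that
\[
\Pi_iY=\Pi_iZ_i(\lambda)=0\qquad\text{for all }i.
\]
In particular $\widehat PY=Y$, so all the flows \eqref{eq:flows} start at $Y$.
Their speed in $\mathcal N$ is at most $L_1$ and $e_m+L_1\lambda<R$, so they
stay in $\mathcal N$. The norm grows by at most $L_1\lambda$ per step, so
$\|\widehat Z(\lambda)\|\le\|Y_0\|+L_1t$ and the rounding error is at most
$M\tau$.

Let $G$ be the orthogonal projection of $F(Y)$ onto $T_Y$. Since
$E_i\subset T_Y$, we have $P_iG=P_iF(Y)$. Lemma~\ref{lem:tangent} now gives
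\begin{equation}\label{eq:key}
\lambda\,\Pi_iG=\lambda\,\Pi_iP_iF(Y)
=\Pi_i\big(Y+\lambda P_iF(Y)-Z_i(\lambda)\big).
\end{equation}
By Lemma~\ref{lem:taylor}, the right-hand side has norm at most $\eta$. Hence,
by (A2) and \eqref{eq:modes},
\[
\lambda\|(I-\widehat P)F(Y)\|
\le\lambda\|F(Y)-G\|+\lambda\|(I-\widehat P)G\|
\le\lambda\varepsilon+\sqrt d\,\eta .
\]
Apply Lemma~\ref{lem:taylor} to $\widehat Z$ and add this estimate and the
rounding error. Apply it also to $W$, with $P=I$. This gives
\begin{align}
\|Y_{m+1}-Y_m-\lambda F(Y_m)\|&\le\lambda\varepsilon+(1+\sqrt d)\eta+M\tau
=\lambda b-\eta,\label{eq:step}\\
\|W_{m+1}-W_m-\lambda F(W_m)\|&\le\eta .\notag
\end{align}
Therefore $e_{m+1}\le(1+\lambda L_2)e_m+\lambda b$. This proves
\eqref{eq:induction} for $m+1$, because $1+\lambda L_2\le e^{L_2\lambda}$ and
$e^{L_2\lambda}\varphi(s)+\lambda\le\varphi(s+\lambda)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:eff}}

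The chain rule gives $\nabla_{U_i}\mathcal L=-\Mat_i(F(Y))V_iS_i^\top$. As
$S_i$ is invertible, the range of $\widehat U_i$ contains that of
$\Mat_i(F(Y))V_i$. Thus \eqref{eq:key} is replaced by
$\Pi_iG=\Pi_iP_iF(Y)=0$. The rest of the proof is unchanged, with the term
$\sqrt d\,\eta$ deleted. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

We use the same induction, so it suffices to prove
$\|Y_{m+1}-A\|\le\lambda b-\eta$, where $Y=Y_m$ and $A=Y+\lambda F(Y)$. The
matrices $S_i$ may now become singular, which does not affect
\eqref{eq:modes} or \eqref{eq:flows}. The idea is to use
Lemma~\ref{lem:tangent} at the end of each basis flow.

Fix $i$ and let $X=Z_i(\lambda)$. As before, $Z_i$ stays in $\mathcal N$,
$\|X-Y\|\le L_1\lambda$ and $\Pi_iX=0$. We claim that
\begin{equation}\label{eq:endpoint}
\|\Pi_i(I-P_i)F(X)\|\le\varepsilon .
\end{equation}
Write $K_i(\lambda)=\widehat U_iB$, so that
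$X=\Ten_i(BQ_i^\top)\times_i\widehat U_i\times_{j\ne i}U_j$. Suppose first
that $B$ is invertible and $\Ten_i(Q_i^\top)$ has Tucker rank $\rho$. Then
$X\in\mathcal M_\rho$, and the column and row spaces of $\Mat_i(X)$ are the
ranges of $\widehat U_i$ and $V_i$. By Lemma~\ref{lem:tangent} at $X$, the
contraction $\Pi_i(I-P_i)$ vanishes on $T_X$, which gives \eqref{eq:endpoint}.

Such pairs $(B,Q_i)$ are dense among all pairs with $Q_i^\top Q_i=I$. Indeed,
cores of rank $\rho$ exist because $Y_0\in\mathcal M_\rho$, so they form the
complement of a proper algebraic set. Reorthonormalizing a perturbed $Q_i$ by
$Q\mapsto Q(Q^\top Q)^{-1/2}$ preserves the Tucker rank. Since $X$ and $P_i$
depend continuously on the pair and $\mathcal N$ is open, \eqref{eq:endpoint}
holds in general.

Now decompose
\[
\Pi_iA=\Pi_i\big(Y+\lambda P_iF(Y)-X\big)+\lambda\,\Pi_i(I-P_i)F(Y).
\]
The first term has norm at most $\eta$ by Lemma~\ref{lem:taylor}. The second
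has norm at most $\lambda\varepsilon+2\eta$ by \eqref{eq:endpoint} and (A1).
Also $\|\Pi_iY\|=\|\Pi_i(Y-X)\|\le L_1\lambda$. By \eqref{eq:modes},
\[
\|A-\widehat PA\|\le\sqrt d\,(\lambda\varepsilon+3\eta),\qquad
\|Y-\widehat PY\|\le\sqrt d\,L_1\lambda .
\]
The second inequality and the condition on $R$ keep $\widehat Z$ in
$\mathcal N$. Lemma~\ref{lem:taylor} then yields
\[
\|Y_{m+1}-\widehat PA\|\le\eta+\lambda\|F(\widehat PY)-F(Y)\|
\le(1+2\sqrt d)\eta .
\]
Thus $\|Y_{m+1}-A\|\le\sqrt d\,\lambda\varepsilon+(1+5\sqrt d)\eta
=\lambda b-\eta$. \qed

\section{Dependence of the constants}\label{app:examples}

Both examples use $2\times2$ matrices and $W(0)=Y_0$. They satisfy (A1) with
$L_1=L_2=1$ and the inequality in (A2) at every matrix.

\emph{Time.} Let $\mathcal L(W)=-\varepsilon W_{22}$ with
$0<\varepsilon\le1$, and let $Y_0=\operatorname{diag}(1,0)$. The basis flows
are constant, so the range of $[U_i,K_i(\lambda)]$ has the orthonormal basis
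$\widehat U_i=U_i$. For $\tau<1$ all iterates then equal $Y_0$, while
$W(t)=\operatorname{diag}(1,t\varepsilon)$. Taking $\tau=\lambda^2\to0$ shows
that $c_1\ge t$.

\emph{Size of the weights.} Let $\mathcal L=0$, $\varepsilon=0$ and
$Y_0=\mu\operatorname{diag}(1,\tau)$ with $\mu>0$ and $0<\tau<1$. Rounding to
the smallest rank allowed by the relative tolerance removes the second entry.
The error after one step is $\mu\tau$, which is unbounded in $\mu$.

\end{document}
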